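# From directed-information leakage to differential privacy under continual observation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Erdogdu and Fawaz measure what a time-series leaks about a private process by directed information, and trade this leakage against distortion. We show that their trade-off controls differential privacy (DP) under continual observation, and we determine the exponents. For finite alphabets and Hamming distortion, let $\sigma$ be the initial slope of the leakage-distortion curve. If a pure $\epsilon$-DP online mechanism samples from the causal posterior of the private process, then $\sigma\le\epsilon$. Conversely, if $\sigma\le\lambda\le1$, the causal posterior over $T$ steps can be sampled up to error $\delta$ by an $(\epsilon,\delta)$-DP online mechanism with $\epsilon=\tilde O(\min\{\lambda\sqrt T,\lambda^{1/2}\})$, even against adaptive inputs. For sources without feedback and non-adaptive inputs, $\lambda^{1/2}$ improves to $\lambda^{2/3}$. For $\delta$ below a constant multiple of $\lambda$, both bounds are optimal up to logarithms among bounds independent of the dimension of the samples. As a consequence, extending an online $\lambda$-DP algorithm from a product set of inputs to all inputs, with approximate DP and small error, raises the parameter to $\tilde\Theta(\lambda^{2/3})$ in the worst case. In the batch model a factor of two suffices.**

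## I. Introduction

Two theories address privacy when a time-series is observed continually. Differential privacy [3] constrains an online algorithm on every input stream and uses no model. Inference privacy [2], which Erdogdu and Fawaz [1] carried over to time-series, starts from a model linking the series $X$ to a private process $S$. It distorts $X$ until little is leaked about $S$. For an adversary who infers in real time, [1] proposes directed information as the leakage.

That paper presents the two theories as alternatives, and asks what is lost when a scheme must work online rather than in batch. We ask how the two theories are related. The answer turns on the same distinction.

The link is the slope $\sigma$ of the trade-off: the largest reduction in leakage that a unit of distortion can buy. A small slope suggests that the adversary's posterior is insensitive to individual samples. But the posterior is defined only on streams that the model allows, whereas DP must hold on all streams. In batch, one extends the posterior and normalizes once. Online, one must normalize at every step, and the resulting privacy losses can accumulate.

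**Contributions:** We determine how much they accumulate. The table gives the worst-case DP parameter needed to sample from the posterior of a source with slope at most $\lambda$, for small $\lambda$.

| Source | Mechanism | DP parameter |
|---|---|---|
| any, single release | pure DP, no error | $\Theta(\lambda)$ |
| any | online, pure DP, no error | $\Theta(\lambda T)$ |
| any | online, approximate DP for adaptive inputs, small error | $\tilde\Theta(\min\{\lambda\sqrt T,\lambda^{1/2}\})$ |
| no feedback | online, approximate DP for fixed inputs, small error | $\tilde\Theta(\min\{\lambda\sqrt T,\lambda^{2/3}\})$ |

The tilde hides powers of $\log(T/\delta)$. The last two lower bounds require $\delta\le\lambda/5000$, and all three online lower bounds use samples of very large dimension. We make no claim about running time.

The last two rows are the main result. They show that the growth with $T$ predicted by composition stops, up to logarithms, at a fractional power of $\lambda$. We draw two consequences. After an optimal privacy mapping, the adversary's Bayesian attack can be run as a DP algorithm. Also, private online algorithms can be extended from product sets at a cost with exponent exactly $2/3$.

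**Related Work:** Static relations between rate-distortion problems and DP appear in [8], [9]. The closest result to ours is the theorem of Borgs, Chayes, Smith and Zadik [4]: a batch algorithm that is $\lambda$-DP on any subset of inputs has a $2\lambda$-DP extension. The first row of the table uses their argument, and our construction starts from their infimal convolution.

Another way to remove an assumption on the input is to project onto the valid inputs [5] and to test the distance privately [6]. Jain, Smith and Wagaman [7] develop this online for bounded-degree graph streams. For a general product set, projection with a test at distance $R$ costs about $\lambda R+1/R$, which gives $\lambda^{1/2}$. We improve this to the optimal $\lambda^{2/3}$.

Costs of online operation or adaptivity for particular tasks are studied in [10]–[13]. Our upper bounds apply to arbitrary channels. The proofs use Snell envelopes, a variance estimate of the kind used for reflected backward equations [14], a form of the sparse vector technique [15], and the tracing method of [16].

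## II. A general framework for time-series data

We write $[T]=\{1,\dots,T\}$, $x^t=(x_1,\dots,x_t)$ and $x=x^T$. Logarithms are natural. The letters $C,c_0$ denote positive absolute constants, and $C$ may change between occurrences.

### A. Setting

A *source* is a joint law $p$ of samples $X_t\in\{0,1\}^{n_t}$ and private symbols $S_t$ in a finite set, for $t\in[T]$. Its *causal posterior* is
$$p(s\|x)=\prod_{t}p(s_t\mid s^{t-1},x^t),$$
defined on the support of $p$. The source has *no feedback* if $p(x_t|x^{t-1},s^{t-1})=p(x_t|x^{t-1})$ for all $t$.

An *online mechanism* is a kernel $W(s\|x)=\prod_tW_t(s_t|s^{t-1},x^t)$ defined for all $x$. Equivalently, its marginal on $s^t$ depends only on $x^t$. Online mechanisms therefore form a compact convex set.

**Definition 1.** *The* error *of $W$ on the source is $\mathbb E[(1-W(S\|X)/p(S\|X))_+]$. We call $W$* exact *if its error is zero.*

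The error is the total variation distance between the source and the process in which $W$ generates the $S_t$ in place of the causal posterior. Exactness means that $W_t=p(\cdot|s^{t-1},x^t)$ at every history of positive probability.

### B. Threat Model and Privacy Metric

The leakage of a series $\hat X$ is the directed information
$$I(\hat X\to S)=\sum_tI(\hat X^t;S_t\mid S^{t-1})=H(S)+\max_q\mathbb E\log q(S\|\hat X),\tag{1}$$
where $q$ ranges over online mechanisms. This is the log-loss gain of an adversary who predicts $S_t$ from $\hat X^t$ and $S^{t-1}$. It is the metric that [1] assigns to the instantaneous attack; that identification requires the adversary to know $S^{t-1}$.

### C. Distortion Metric and Privacy-Utility trade-off

Let $d(x,y)$ be the total number of bits in which two streams differ. A *batch mapping* is any kernel $p(\hat x|x,s)$ with values in the space of streams. It is *optimal at price $\lambda$* if it minimizes
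$$I(\hat X\to S)+\lambda\,\mathbb E\,d(X,\hat X).$$
This is the Lagrangian form of the batch scheme of [1] with one total leakage budget.

**Definition 2.** *The* slope *$\sigma$ of a source is the least $\lambda\ge0$ such that every batch mapping satisfies*
$$I(\hat X\to S)\ge I(X\to S)-\lambda\,\mathbb E\,d(X,\hat X).$$
*If there is no such $\lambda$, then $\sigma=\infty$.*

Since the leakage-distortion curve is convex, $-\sigma$ is its derivative at zero distortion.

### D. Differential Privacy

Two streams are *adjacent* if $d(x,x')\le1$. An *input strategy* chooses each $x_t$ as a function of $s^{t-1}$. Two strategies are adjacent if they produce adjacent streams for every $s$.

**Definition 3.** *An online mechanism is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any adjacent streams satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. It is* adaptively *$(\epsilon,\delta)$-DP if the same holds for adjacent strategies. Pure $\epsilon$-DP is the case $\delta=0$.*

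## III. Analysis of the batch and online mechanisms

### A. The dual form of the slope

**Lemma III.1.** *A source has $\sigma\le\lambda$ if and only if some exact online mechanism $q$ satisfies*
$$q(s\|x)\le e^{\lambda d(x,y)}q(s\|y)\quad\text{for all }(x,s)\in\operatorname{supp}p\text{ and all }y.\tag{2}$$

Condition (2) is the DP inequality for the transcripts that occur under the model. It says nothing about two streams that both lie outside the model. The proofs of the lemma and of the three theorems below are in the appendix.

**Theorem III.2.** *If a source has an exact, pure $\epsilon$-DP online mechanism, then $\sigma\le\epsilon$. If $\sigma\le\lambda$, it has an exact, pure $2\lambda T$-DP online mechanism.*

Treating the whole series as one sample gives the batch case. The leakage is then mutual information, and the slope determines the DP parameter within a factor of two.

### B. Sharp bounds under continual observation

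**Theorem III.3.** *Let $\sigma\le\lambda$, $0<\lambda\le1$ and $0<\delta\le1/2$.*

*(a) There is an adaptively $(\epsilon,\delta)$-DP online mechanism $W$ with*
$$\epsilon\le C\min\{\lambda\sqrt T,\ \lambda^{1/2}\}\log^2(T/\delta).$$

*(b) If the source has no feedback, there is an $(\epsilon,\delta)$-DP online mechanism $W$ with*
$$\epsilon\le C\min\{\lambda\sqrt T,\ \lambda^{2/3}\}\log(T/\delta).$$

*In both cases $W(s\|x)\ge(1-\delta)\,p(s\|x)$ on the support, so the error is at most $\delta$.*

**Theorem III.4.** *For every $T$ and $0<\lambda\le1/250$ there are sources $p_0,p_1$ of slope at most $\lambda$, with binary $S_t$ and sample dimensions depending on $T$ and $\lambda$, such that $p_0$ has no feedback and the following hold for all $\delta\le\lambda/5000$.*

*(a) Every adaptively $(\epsilon,\delta)$-DP online mechanism with error at most $1/100$ on $p_1$ has $\epsilon\ge c_0\min\{\lambda\sqrt T,\lambda^{1/2}\}$.*

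*(b) Every $(\epsilon,\delta)$-DP online mechanism with error at most $1/100$ on $p_0$ has $\epsilon\ge c_0\min\{\lambda\sqrt T,\lambda^{2/3}\}$.*

*(c) Every exact, pure $\epsilon$-DP online mechanism for $p_1$ has $\epsilon\ge c_0\lambda T$.*

Thus pure DP implies a small slope, and a small slope implies approximate DP. We do not claim that approximate DP bounds the slope.

### C. Optimal privacy mappings and extensions

**Corollary III.5.** *Let $\hat X$ be produced, from any source, by a batch mapping that is optimal at price $\lambda\in(0,1]$. Then $(\hat X,S)$ has slope at most $\lambda$, so Theorem III.3(a) applies to its causal posterior.*

*Proof:* Apply a further batch mapping to $(\hat X,S)$ to obtain $Y$. Optimality and the triangle inequality give
$$I(\hat X\to S)-I(Y\to S)\le\lambda\,\mathbb E[d(X,Y)-d(X,\hat X)]\le\lambda\,\mathbb E\,d(\hat X,Y).\qquad\blacksquare$$

The guarantee concerns the adversary's inference: a DP observer of $\hat X$ can extract essentially all the remaining leakage. It does not say that the privacy mapping itself is DP. The exponent $1/2$ is sharp here too, because a source of slope at most $\lambda$ is its own optimal release at price $\lambda$.

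**Corollary III.6.** *Let $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_T$ be nonempty and $0<\lambda,\delta\le1/2$. Suppose an online mechanism $M$ satisfies*
$$M(s\|x)\le e^{\lambda d(x,y)}M(s\|y)\quad\text{for all }x,y\in\mathcal A\text{ and all }s.\tag{3}$$
*Then some $(C\lambda^{2/3}\log(T/\delta),\delta)$-DP online mechanism is within total variation $\delta$ of $M$ on every stream in $\mathcal A$. No bound independent of the sample dimensions and polylogarithmic in $T/\delta$ can have an exponent larger than $2/3$.*

*Proof:* Let $X$ be uniform on $\mathcal A$ and let $M$ generate $S$. Let $q$ replace each sample by a nearest point of $\mathcal A_t$ and then run $M$. This replacement at most doubles the distance to any $x\in\mathcal A$, so (2) holds with $2\lambda$. Apply Theorem III.3(b). The source $p_0$ defined below is of this form, which gives the last claim. ∎

## IV. Explicit sources

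### A. Privacy on the support is not enough

For a general support, (3) cannot replace the slope. Let $\omega$ be uniform on $\{\pm1\}^T$. Let $X_1$ be its indicator vector, of length $2^T$, and let $X_{t+1}$ be one bit encoding $\omega_t$. Let $S_t\in\{\pm1\}$ equal $\omega_t$ with probability $e^\lambda/(1+e^\lambda)$, independently over time.

Then (3) holds on the support, and $\sum_tS_t\omega_t$ concentrates around $T\tanh(\lambda/2)$. Now erase the single 1 in $X_1$. Any online mechanism must then choose $S_t$ independently of $\omega_t$, and the sum has standard deviation $\sqrt T$. The two adjacent inputs are easily distinguished once $T\gg\lambda^{-2}$. Directed information detects this obstruction, since $q$ in (2) must be online on every stream.

### B. The sources of Theorem III.4

Fix integers $N\ge1000$ and $m\le T$. For $j\in\mathbb Z_{2N}$, let the *height* $|j|\in\{0,\dots,N\}$ be its cyclic distance from $0$. The points $0$ and $N$ are the *poles*. Put
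$$\gamma=\frac1{3N},\qquad\phi_1(j)=\frac13+\gamma|j|,\qquad\phi_0(j)=1-\phi_1(j).$$

Consider the binary tree of depth $m$, with nodes written as bit strings. A *labeling* $c$ assigns an element of $\mathbb Z_{2N}$ to each non-root node. We use two families:

- $G_0$: siblings have equal labels.
- $G_1$: siblings have consecutive labels, and the label of child $0$ is even.

A *record* is a labeling with entries in $\{0,\pm1,\pm2\}$ whose support is an antichain, that is, meets every root-to-leaf path at most once. A *database* $\nu$ gives each record $\rho$ a multiplicity $\nu_\rho\in\mathbb Z_{2N}$. The map $c(\nu)=\sum_\rho\nu_\rho\rho$ is a surjective group homomorphism onto the labelings.

We encode a multiplicity by $j\mapsto1^j0^{N-j}$ and $N+j\mapsto0^j1^{N-j}$, for $0\le j<N$. This turns cyclic distance into Hamming distance. The encoding of a database has length doubly exponential in $m$.

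For $k\in\{0,1\}$, the source $p_k$ is defined as follows. The sample $X_1$ encodes a uniformly random database with $c=c(\nu)\in G_k$. A path $b\in\{0,1\}^m$ is then built one step at a time. At time $t\le m$, the symbol $S_t$ takes the value $s\in\{0,1\}$ with probability
$$\frac{1}{1+k\gamma}\max_{\beta\in\{0,1\}}\phi_s(c_{b^{t-1}\beta}).\tag{4}$$
These two probabilities sum to one. Next, $b_t$ is the maximizing $\beta$ for $s=S_t$, with ties broken by a fair coin. For $t<m$, the sample $X_{t+1}$ is $b_t$ repeated $Nm$ times. The last bit $b_m$ is only an auxiliary variable. After time $m$, the samples are empty and $S_t=0$.

In $p_0$ every step is a tie, so there is no feedback and $X$ is uniform on a product set. In $p_1$ there are no ties.

The difficulty for an online mechanism is that it must use the labels of two siblings before learning which one the path takes. The discarded siblings form an antichain, so one record can change all of them.

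## V. Conclusion

The slope of the directed-information trade-off bounds the DP parameter of the causal posterior. For approximate DP over long horizons, the sharp dimension-free exponent is $1/2$ with feedback and adaptive inputs, and $2/3$ with neither. It remains open whether samples of moderate dimension allow better exponents, and what the right bound is for pure DP with a small positive error.

## Appendix A: Proofs

### A. Proof of Lemma III.1

If $q$ is exact and satisfies (2), then (1) gives
$$I(\hat X\to S)\ge H(S)+\mathbb E\log q(S\|\hat X)\ge I(X\to S)-\lambda\,\mathbb E\,d(X,\hat X).$$

Conversely, suppose $\sigma\le\lambda$. Define
$$g^q(s,x)=\min_y e^{\lambda d(x,y)}q(s\|y).$$
Let $U$ be the uniform mechanism and $0<\eta<1$. The function
$$\mathbb E\big[\log\big((1-\eta)q+\eta U\big)(S\|\hat X)+\lambda d(X,\hat X)\big]$$
is continuous, concave in $q$, and affine in the batch mapping. By (1) and Definition 2, its maximum over $q$ is at least $\mathbb E\log p(S\|X)+\log(1-\eta)$ for every mapping. The minimax theorem therefore gives an online mechanism $q_\eta$ with
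$$\mathbb E\log g^{q_\eta}(S,X)\ge\mathbb E\log p(S\|X)+\log(1-\eta).$$

Let $q$ be a limit point as $\eta\to0$. Since $g^q\le q$,
$$\mathbb E\log p(S\|X)\le\mathbb E\log g^q(S,X)\le\mathbb E\log q(S\|X)\le\mathbb E\log p(S\|X).$$
The last gap is a sum of conditional relative entropies. Equality throughout shows that $q$ is exact and that $g^q=q$ on the support, which is (2). ∎

### B. Proof of Theorem III.2

A pure $\epsilon$-DP mechanism satisfies (2) with $\lambda=\epsilon$, as one sees by changing one bit at a time. This proves the first claim.

For the second, take $q$ from Lemma III.1. Set $g_T=g^q$ and define, backwards in time,
$$z_t(s^{t-1},x^t)=\sum_{s_t}g_t(s^t,x^t),\qquad g_{t-1}(s^{t-1},x^{t-1})=\max_{x_t}z_t(s^{t-1},x^t).$$
Changing one input bit changes $g_T$ by a factor of at most $e^\lambda$. Sums and maxima preserve this property, so it holds for every $g_t$ and $z_t$. In particular, whether they vanish does not depend on the input.

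Wherever $g_{t-1}>0$, put
$$K_t(s_t|s^{t-1},x^t)=\frac{g_t}{z_t},\qquad h_t=\log\frac{g_{t-1}}{z_t}\ge0,\qquad A_t=\sum_{j\le t}h_j.$$
We call $h_t$ the *deficit*. It is known before $s_t$ is drawn.

**Lemma A.1.** *We have $g_0=1$. The online mechanism $K$ is exact, and $h_t=0$ at every history $(s^{t-1},x^t)$ of positive probability. Moreover,*
$$K(s^{t-1}\|x^{t-1})=z_te^{A_t}.\tag{5}$$

*Proof:* Backward induction gives $g_t\le q(s^t\|x^t)$ everywhere. We claim that equality holds on the support of $(S^t,X^t)$. For $t=T$ this is (2). If it holds at $t$, then at any history of positive probability, exactness of $q$ gives
$$q(s^{t-1}\|x^{t-1})\le z_t\le g_{t-1}\le q(s^{t-1}\|x^{t-1}).$$
This proves the claim at $t-1$, and shows that $h_t=0$ and $K_t=q_t$ there. In particular $g_0=1$, so $K$ never reaches a history with $g_{t-1}=0$. Equation (5) follows by telescoping. ∎

Each $K_t$ changes by a factor of at most $e^{2\lambda}$ between adjacent inputs. Hence $K$ is pure $2\lambda T$-DP. ∎

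### C. Proof of Theorem III.3

Fix adjacent strategies $x,x'$, and run $K$ on $x$. Primes denote values at $x'$ with the same outputs. Let $\mathcal F_t$ be generated by $s^t$, and let
$$\Lambda_t=\log\frac{K(s^t\|x^t)}{K(s^t\|x'^t)}.$$
The key step is that this privacy loss depends on the total deficit and not on the number of steps.

**Lemma A.2.** *Let $\lambda\le a\le7$. Suppose a stopping time $\tau\le T$ satisfies*
$$\mathbb E\Big[\sum_{t=j}^{\tau}h_t\ \Big|\ \mathcal F_{j-1}\Big]\le a\quad\text{for all }j.\tag{6}$$
*Then, with probability at least $1-\delta$,*
$$\max_{t\le\tau}|\Lambda_t|\le C\sqrt{\lambda a}\,\log(1/\delta).$$

*Proof:* Let $y_t=g'_t/g_t\in[e^{-\lambda},e^\lambda]$. Its conditional mean is
$$\bar y_t=\mathbb E[y_t|\mathcal F_{t-1}]=z'_t/z_t=y_{t-1}e^{h_t-h'_t}.\tag{7}$$
Since $h'_t\ge0$, we have $\bar y_t-y_{t-1}\le\bar y_t(1-e^{-h_t})\le e\,h_t$.

Put $w_t=e^\lambda-y_t\in[0,3\lambda]$ and $v_t=\operatorname{Var}(y_t|\mathcal F_{t-1})$. By convexity of the square,
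$$(e^\lambda-\bar y_t)^2\ge w_{t-1}^2-2w_{t-1}(\bar y_t-y_{t-1})\ge w_{t-1}^2-17\lambda h_t.$$
Therefore
$$v_t\le\mathbb E[w_t^2-w_{t-1}^2\mid\mathcal F_{t-1}]+17\lambda h_t.$$
Summing and using (6),
$$\mathbb E\Big[\sum_{t=j}^\tau v_t\ \Big|\ \mathcal F_{j-1}\Big]\le9\lambda^2+17\lambda a\le B:=26\lambda a.\tag{8}$$

Let $V_t=\sum_{j\le t}v_j$. For each integer $i\ge1$,
$$V_\tau^i\le i!\sum_{t_1\le\dots\le t_i\le\tau}v_{t_1}\cdots v_{t_i}.$$
Each $v_t\mathbf 1_{t\le\tau}$ is $\mathcal F_{t-1}$-measurable. Applying (8) repeatedly to the last index gives $\mathbb EV_\tau^i\le i!\,B^i$, and hence $\mathbb Ee^{V_\tau/(2B)}\le2$. Thus $V_\tau\le2B\log(6/\delta)$ except with probability $\delta/3$.

The increment of $\Lambda_t$ is $-\log Y_t$, where $Y_t=y_t/\bar y_t$. This variable lies in $[e^{-2\lambda},e^{2\lambda}]$, has conditional mean $1$, and has conditional variance at most $e^2v_t$. Take $\theta=(\lambda a)^{-1/2}$, so that $7^{-1/2}\le\theta\le1/\lambda$. Taylor's formula gives
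$$\mathbb E[Y_t^{\pm\theta}|\mathcal F_{t-1}]\le e^{C\theta^2v_t}.$$
Both processes $\exp(\pm\theta\Lambda_t-C\theta^2V_t)$ are therefore nonnegative supermartingales. By the maximal inequality, except with probability $2\delta/3$,
$$\theta|\Lambda_t|\le\log(3/\delta)+C\theta^2V_t\quad\text{for all }t.$$
Since $\theta^2B=26$, the lemma follows. ∎

*Short horizons.* The increments of $\Lambda_t$ are bounded by $2\lambda$ in absolute value and have conditional means at most $C\lambda^2$. If $\lambda\sqrt T\le1$, Azuma's inequality shows that $K$ is adaptively $(C\lambda\sqrt{T\log(1/\delta)},\delta)$-DP. As $K$ is exact, this settles both parts when the minimum is $\lambda\sqrt T$.

*A stopping rule.* Otherwise we monitor a statistic:
$$r_t=A_t\ \text{ in part (a)},\qquad r_t=\lambda^{2/3}\,d(x^t,\operatorname{supp}X^t)\ \text{ in part (b)}.$$
In both cases $r_t$ is nondecreasing, is known before $s_t$ is drawn, and vanishes on the support. Put $\Gamma=\log(T/\delta^2)$ and
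$$u_t=\Big(1+\frac\delta T\sum_{j\le t}e^{\Gamma r_j}\Big)^{-1},\qquad u_0=1.$$
At time $t$, if it has not yet stopped, $W$ samples from $K_t$ with probability $u_t/u_{t-1}$. Otherwise it stops and outputs $\bot$ from then on. On the support, $W(s\|x)=p(s\|x)/(1+\delta)$, as required.

Let $\tau$ be the last time with $r_t\le1$, taking $r_0=0$. It is a stopping time, because $r_t$ is predictable and nondecreasing. If $r_t>1$, then $u_t\le\delta$. So $W$ produces more than $\tau$ symbols before stopping with probability at most $\delta$.

A complete output has probability $K(s\|x)u_T$. An output that stops at time $t$ has probability
$$K(s^{t-1}\|x^{t-1})(u_{t-1}-u_t)=K(s^{t-1}\|x^{t-1})\,\frac\delta T\,e^{\Gamma r_t}u_{t-1}u_t.$$
Outside the exceptional event, the privacy loss of $W$ is thus at most
$$\max_{t\le\tau}|\Lambda_t|+3\Gamma\max_{t\le\min\{\tau+1,T\}}|r_t-r'_t|.\tag{9}$$

*Part (a).* Condition (6) holds with $a=1$, by the definition of $\tau$. By (5), $|A_t-A'_t|\le|\Lambda_{t-1}|+\lambda$. Lemma A.2 bounds (9) by $C\lambda^{1/2}\log^2(T/\delta)$, except with probability $\delta$.

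*Part (b).* Here $x$ is a fixed stream, so $\tau$ is deterministic. Choose $\tilde x^\tau\in\operatorname{supp}X^\tau$ within distance $\lambda^{-2/3}$ of $x^\tau$.

For $t\le\tau$, any output prefix $s^{t-1}$ that $K$ can reach satisfies
$$0<g_{t-1}(s^{t-1},\tilde x^{t-1})\le q(s^{t-1}\|\tilde x^{t-1}).$$
Since $q$ is exact and there is no feedback,
$$p(\tilde x^t,s^{t-1})=p(\tilde x^t)\,q(s^{t-1}\|\tilde x^{t-1})>0.$$
By Lemma A.1, the deficits along $\tilde x$ vanish.

Put $\mu=\lambda^{1/3}$ and $\tilde y_t=g_t(s^t,\tilde x^t)/g_t(s^t,x^t)\in[e^{-\mu},e^\mu]$. As in (7),
$$\mathbb E[\tilde y_t|\mathcal F_{t-1}]=\tilde y_{t-1}e^{h_t}\ge\tilde y_{t-1}+e^{-\mu}h_t.$$
Summing shows that the left side of (6) is at most $e^{2\mu}-1\le7\mu$. Apply Lemma A.2 with $a=7\mu$. Since $|r_t-r'_t|\le\lambda^{2/3}$, the quantity (9) is at most $C\lambda^{2/3}\log(T/\delta)$, except with probability $\delta$.

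In each part the privacy loss exceeds the stated bound with probability at most $2\delta$, which implies $(\epsilon,2\delta)$-DP. Replace $\delta$ by $\delta/2$. Finally, replace $\bot$ by a fixed output symbol. This preserves privacy and the lower bound on $W$. ∎

### D. Proof of Theorem III.4

Take $N=\lceil4/\lambda\rceil$, so that $1000\le N\le5/\lambda$ and $N\delta\le10^{-3}$. We use the sources of Section IV-B with depth $T$.

*Slope.* Let $\pi(s|c,b)=\prod_t\phi_{s_t}(c_{b^t})$. Call a stream *valid* if it encodes a database with labeling in $G_k$, followed by repeated bits.

The functions $\log\phi_s$ are $1/N$-Lipschitz on the cycle. Adding a record changes at most one label on any path, by at most $2$. Changing the path changes $\pi$ by a factor of at most $2^T$, and costs at least $NT$ bits. Hence $\log\pi$ is $2/N$-Lipschitz on valid streams when the auxiliary last bit is held fixed.

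Let $q$ be given by (4) on valid streams. Then $q\ge(1+k\gamma)^{-T}\pi$, with equality when every $b_t$ is a maximizer, as it is under the source. So (2) holds with $2/N$ for valid $y$. For $k=0$ this also proves (3).

Extend $q$ by replacing each sample with a nearest valid one. As in Corollary III.6, this at most doubles the constant. Lemma III.1 gives $\sigma\le4/N\le\lambda$.

*Reduction to labelings.* Given a mechanism, average it over the databases with $c(\nu)=c$. This yields an online mechanism $W(s\|c,b)$ whose error is no larger.

Increasing one multiplicity $\nu_\rho$ by $1$ changes one bit. It also maps the databases with labeling $c$ bijectively onto those with labeling $c+\rho$. Hence $W$ satisfies the privacy inequality for labelings that differ by one record. If the original mechanism is adaptively DP, this holds under any common strategy for $b$.

*Part (c).* Fix $b$ and $c\in G_1$ with no pole on the path. Given $s$, move each discarded sibling's label to the lower neighbor of $c_{b^t}$ if $s_t=1$, and to the higher neighbor if $s_t=0$. The resulting $c^s\in G_1$ differs from $c$ by one record, and $(c^s,b,s)$ lies in the support. Exactness and pure DP give
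$$1=\sum_sW(s\|c,b)\le e^\epsilon\sum_s(1+\gamma)^{-T}\pi(s|c,b)=e^\epsilon(1+\gamma)^{-T}.$$
Thus $\epsilon\ge T\log(1+\gamma)\ge c_0\lambda T$.

*A test statistic.* For parts (a) and (b) we may assume $\epsilon\le1$. We use only the first $m$ steps, where $m\le T$ is chosen below. Averaging over labels deeper than $m$ preserves privacy and does not increase the error, so we regard the tree as having depth $m$. Define
$$\Phi=\frac1m\sum_{t\le m}s_t\Big(\frac{|c_{b^t}|}N-\frac12\Big)\in\Big[-\frac12,\frac12\Big].$$

Under either source, the labels of the children of $b^{t-1}$ are uniform among the allowed pairs. Let $\xi$ be their mean height divided by $N$, minus $1/2$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2\ge(1-N^{-2})/12$. By (4),
$$\mathbb E[S_t\xi]=\frac{\mathbb E\xi^2}{3(1+k\gamma)}.$$
The factor multiplying $s_t$ in $\Phi$ is within $1/(2N)$ of $\xi$. Hence
$$\mathbb E_{p_k}\Phi\ge1/40.\tag{10}$$

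For $J\subseteq[m]$, define an experiment $P_J$, with expectation $\mathbb E_J$. The labeling is uniform on $G_1$, and $W$ generates $s$. The bit $b_t$ is the maximizer for $s_t$ if $t\in J$, and an independent fair coin otherwise. Let $\omega_t\in\{\pm1\}$ be the height of the discarded sibling's label at level $t$, minus $|c_{b^t}|$.

**Lemma A.3.** *Let each $\alpha_t\in[-1,1]$ be a function of $s$, $b$ and the labels on the path, vanishing when $c_{b^t}$ is a pole. Suppose $W$ is $(\epsilon,\delta)$-DP, adaptively if $J\ne\emptyset$. Then, with $\ell=m-|J|$,*
$$\mathbb E_J\sum_{t\notin J}\alpha_t\omega_t\le2\epsilon\sqrt\ell+2\delta\ell.$$

*Proof:* Fix the fair coins. Call a node *reachable* if it agrees with them at all its levels outside $J$. The unreachable children of reachable nodes form an antichain $\mathcal B$.

Condition on all labels outside $\mathcal B$. This fixes the strategy for $b$ and the labels on every possible path. The labels in $\mathcal B$ remain independent, each uniform on the two neighbors of its sibling's label. Resample them independently to obtain $c'$. Then $c-c'$ is a record.

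Let $Z$ be the sum in the lemma. Let $Z'$ be the same function of $c$ and the transcript, but with the transcript generated by running $W$ on $c'$. Given that transcript, $Z'$ is a sum of at most $\ell$ independent fair signs with coefficients in $[-1,1]$. Thus $\mathbb EZ'_+=\mathbb EZ'_-\le\sqrt\ell/2$.

Both variables are bounded by $\ell$. Privacy, applied for each pair $(c,c')$, gives
$$\mathbb EZ_+\le e^\epsilon\,\mathbb EZ'_++\delta\ell,\qquad\mathbb EZ_-\ge e^{-\epsilon}\,\mathbb EZ'_--\delta\ell.$$
Subtract, and use $\sinh\epsilon\le2\epsilon$. ∎

Apply the lemma with $J=\emptyset$ and $\alpha_t=s_t\psi(|c_{b^t}|)$, where $\psi(i)=4i(N-i)/N^2$. Because $W$ is online, $b_t$ is a fair coin given $(c,b^{t-1},s^t)$. If the two children have heights $i$ and $i+1$, the conditional mean of $\psi(|c_{b^t}|)\,\omega_t$ is
$$\frac{\psi(i)-\psi(i+1)}2=\frac4N\Big(\frac{i+1/2}N-\frac12\Big).$$
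Therefore $\mathbb E_\emptyset\sum_t\alpha_t\omega_t=(4m/N)\,\mathbb E_\emptyset\Phi$, and
$$\mathbb E_\emptyset\Phi\le\frac N2\Big(\frac\epsilon{\sqrt m}+\delta\Big).\tag{11}$$
It remains to transfer (10) to $P_\emptyset$.

*Part (b).* Take $m=\min\{T,\lfloor N^{2/3}\rfloor\}$. Replacing each sibling pair $\{j,j+1\}$ by $(j,j)$ is a bijection from $G_1$ to $G_0$. It takes $m$ records, one per level, and changes $\Phi$ by at most $1/N$.

Each record changes the output law by at most $\epsilon+\delta$ in total variation. By (10) and the error bound,
$$\mathbb E_\emptyset\Phi\ge\frac1{40}-\frac1{100}-\frac1N-m(\epsilon+\delta).$$
Since $m\le N/\sqrt m$, comparison with (11) gives
$$0.014\le\frac{3N}{2\sqrt m}\,\epsilon+\frac32N\delta.$$
Hence $\epsilon\ge0.008\sqrt m/N\ge c_0\min\{\lambda\sqrt T,\lambda^{2/3}\}$.

*Part (a).* Take $m=\min\{T,\lfloor N/1000\rfloor\}$. Let $F=\Phi$ if no label on the path is a pole, and $F=0$ otherwise. Under both $p_1$ and $P_\emptyset$, the path meets a pole with probability at most $2m/N$. The law $P_{[m]}$ is within $1/100$ of $p_1$ in total variation. Hence
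$$\mathbb E_{[m]}F\ge\frac1{40}-\frac1{100}-\frac mN,\qquad\mathbb E_\emptyset F\le\mathbb E_\emptyset\Phi+\frac mN.\tag{12}$$

The bit $b_t$ is the maximizer exactly when $(1-2s_t)\omega_t=1$. So for $t\notin J$, the density of $P_{J\cup\{t\}}$ with respect to $P_J$ is $1+(1-2s_t)\omega_t$. Lemma A.3 with $\alpha_t=2F(1-2s_t)$ gives
$$\sum_{t\notin J}\big(\mathbb E_{J\cup\{t\}}F-\mathbb E_JF\big)\le\epsilon\sqrt\ell+\delta\ell.$$
Some index $t\notin J$ therefore raises the expectation by at most $\epsilon/\sqrt\ell+\delta$. Adding such indices one at a time, from $\emptyset$ to $[m]$, yields
$$\mathbb E_{[m]}F-\mathbb E_\emptyset F\le2\epsilon\sqrt m+\delta m.$$
Together with (11) and (12),
$$0.013\le\Big(\frac N{2\sqrt m}+2\sqrt m\Big)\epsilon+\Big(\frac N2+m\Big)\delta\le\frac N{\sqrt m}\,\epsilon+0.001.$$
Hence $\epsilon\ge0.012\sqrt m/N\ge c_0\min\{\lambda\sqrt T,\lambda^{1/2}\}$. ∎
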